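# On the Minimax Regret of Adaptive Control with Matched Uncertainty and Non-Stochastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive controllers for systems with matched uncertainty approach the average cost of the oracle that cancels the uncertainty, provided the noise is absent or independent with zero mean. A non-stochastic disturbance can imitate the uncertainty, so the parameter may be unidentifiable even under persistent excitation. We show that the oracle's average cost is still attainable. We assume known, exponentially incrementally input-to-state stable nominal dynamics, a bounded basis with $p$ parameters, and bounded disturbances fixed before the run. We give two randomized controllers, neither of which needs an excitation condition. The first has expected regret $\mathcal O(T^{2/3}\log^pT)$ when the nominal dynamics and the state cost are analytic. The second has expected regret $\tilde{\mathcal O}((pT)^{2/3})$ for nonconvex state-input costs with polynomially growing Lipschitz constants, when the basis is Lipschitz and the input matrix is state-independent with a bounded left inverse. Each setting contains a plant on which every controller has worst-case regret $\Omega(T^{2/3}/\log T)$, and every deterministic one has linear regret. Both controllers need computation exponential in $p$.

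## I. Introduction

An adaptive controller operates a plant while part of the model is still unknown. Under bounded disturbances, the classical theory gives error bounds that scale with the size of the disturbance [3]. Regret asks for more. Up to a sublinear term, the accumulated cost should not exceed that of a controller which knows the model and faces the same disturbances.

For matched uncertainty, the natural comparator is the oracle that cancels the unknown term. Without noise, finite regret is known in continuous time [2], [4]. Karapetyan et al. [1] obtain it in discrete time with causal recursive estimators under excitation conditions. For independent zero-mean noise and a quadratic cost, Boffi et al. [2] obtain $\tilde{\mathcal O}(\sqrt T)$ regret, and mirror descent improves the dependence on the dimension for structured parameters [5]. These analyses show that the uncancelled part of the uncertainty becomes small. Three extensions are left open in [1]: bounded non-stochastic noise, inexact basis matrices, and goal-oriented controllers [6], which optimize the control cost itself. We treat them together, since under such noise the uncancelled part cannot always be made small.

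Non-stochastic noise is well studied for linear systems with convex costs, both known [7] and unknown [8]. For a known nonlinear system, replaying the disturbances gives $\mathcal O(\sqrt{T\log N})$ regret against $N$ candidate controllers, and the unknown case is left open in [9]. Bandit methods cover unknown systems with regret $\tilde{\mathcal O}(N^{1/3}T^{2/3})$ [10]. Balancing this against the error of a parameter grid gives the exponent $(p+2)/(p+3)$, which tends to one. The method of [11] uses measurements of the unknown term and bounds a local regret. To our knowledge, no earlier result gives an exponent below one that is independent of $p$, or a matching lower bound, for the problem considered here.

We make three contributions, all for incrementally stable nominal dynamics, bounded data, and disturbances fixed before the run. First, for analytic nominal dynamics and state costs, we give a certainty-equivalent controller with expected regret $\mathcal O((T^{2/3}+\varepsilon T)\log^pT)$, where $\varepsilon$ bounds the error of the basis. The input and basis matrices may depend discontinuously on the state. Second, for a Lipschitz basis and a state-independent input matrix with a bounded left inverse, we obtain $\tilde{\mathcal O}((pT)^{2/3}+\sqrt p\,\varepsilon T)$ without smoothness or convexity, using probing inputs of size $\mathcal O(\log T)$. Third, we prove that the exponent $2/3$ is optimal in both settings and that randomization is necessary. In the first setting this holds for a scalar parameter and the cost $\|x\|^2$, so non-stochastic noise is strictly harder than the noise in [2].

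*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_V^2=x^\top Vx$. The closed ball of radius $R$ at the origin is $\mathcal B_R$, and $B^\dagger$ is the pseudoinverse of $B$. The mean of a function $v$ under a distribution $\mu$ is $\langle\mu,v\rangle$. Constants $C$, and those in $\mathcal O$, depend only on the input dimension and the constants in the assumptions. In Section III they may also depend on $p$. The symbol $\tilde{\mathcal O}$ further hides a power of $\log T$ that is independent of $p$.

## II. Problem Statement

Consider the system
$$x_{k+1}=f_k(x_k)+B_k(x_k)\big(u_k-\alpha_k(x_k)\big)+d_k, \tag{1}$$
with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. The nominal dynamics $f_k$, the input matrices $B_k$ and basis matrices $\phi_k:\mathbb R^n\to\mathbb R^{p\times m}$ are known. The maps $\alpha_k$ and the disturbances $d_k$ are unknown. They are fixed before the run, and may depend on the control algorithm but not on its random draws. All maps are measurable. Along the closed loop we abbreviate $B_k(x_k)$ and $\phi_k(x_k)$ by $B_k$ and $\phi_k$.

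**Assumption 1** (Nominal Dynamics). We have $f_k(0)=0$. There are $c_w\ge1$ and $\rho\in(0,1)$ such that any two trajectories $z_{k+1}=f_k(z_k)+w_k$ and $z'_{k+1}=f_k(z'_k)+w'_k$ started at a time $t$ satisfy, for $k\ge t$,
$$\|z_k-z'_k\|\le c_w\rho^{k-t}\|z_t-z'_t\|+c_w\sum_{i=t}^{k-1}\rho^{k-i-1}\|w_i-w'_i\|. \tag{2}$$

This is exponential incremental input-to-state stability. It is stronger than the version in [1], since both trajectories are perturbed and the perturbations are unrestricted. It holds, for example, if the $f_k$ are uniform contractions in a fixed norm.

**Assumption 2** (Uncertainty). There is $b\ge1$ that bounds the norms of $x_0$, $d_k$, $B_k(x)$, $\phi_k(x)$ and $\alpha_k(x)$. For some $\varepsilon\in[0,1]$ and an unknown $\theta^\star\in\mathcal B_1\subset\mathbb R^p$,
$$\|\alpha_k(x)-\phi_k^\top(x)\theta^\star\|\le\varepsilon\qquad\forall k,x.$$

The stage cost $c(x,u)$ is assumed to be $L_c(1+R)^\nu$-Lipschitz on $\mathcal B_R\times\mathcal B_R$ for all $R$, where $L_c,\nu\ge0$. The controller knows $c$, the horizon $T\ge3$ and all constants in the assumptions, including $\varepsilon$.

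The benchmark applies $u_k^\star=\alpha_k(x_k^\star)$, so that $x^\star_{k+1}=f_k(x_k^\star)+d_k$ with $x_0^\star=x_0$. The regret is
$$\mathcal R_T=\sum_{k=0}^{T-1}\big(c(x_k,u_k)-c(x_k^\star,u_k^\star)\big).$$

### A. Limits of Online Estimation

Let $x_{k+1}=u_k-\theta^\star+d_k$ with $x_0=0$ and $d_k=\theta^\star\in\{-1,1\}$. The regressor is persistently exciting, yet both signs produce the same data. Take the cost $(x-1)^2$ if $\theta^\star=1$ and $(x+1)^2$ otherwise. A controller that does not consult the cost acts identically in the two cases, and its two expected regrets sum to at least $2(T-1)$. Sublinear regret therefore requires a goal-oriented controller.

### B. Hindsight Costs

Every candidate $\theta\in\mathcal B_1$ explains the observed transition by its own disturbance
$$\begin{aligned}d_k^\theta&:=x_{k+1}-f_k(x_k)-B_k(u_k-\phi_k^\top\theta)\\&\;=d_k+B_k\big(\phi_k^\top\theta-\alpha_k(x_k)\big).\end{aligned}\tag{3}$$
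This is available at time $k+1$ and has norm at most $b+2b^2$. For a time interval $I$ starting at $t$ and a signal $w$ obeying the same bound, define
$$\mathcal L_I(\theta,w):=\sum_{k\in I}c\big(z_k,\phi_k^\top(z_k)\theta\big),\qquad z_t=0,\quad z_{k+1}=f_k(z_k)+w_k. \tag{4}$$
By (2), $\|z_k\|\le R_0:=c_w(b+2b^2)/(1-\rho)$. After adding a constant to $c$, all summands in (4) lie in $[0,M]$ for a constant $M\ge1$.

We call $\ell_I(\theta):=\mathcal L_I(\theta,d^\theta)$ the *hindsight cost* of $\theta$. We also write $\ell_I^\star:=\mathcal L_I(\theta^\star,d)$, which is deterministic for each $I$.

**Lemma 1.** *Let Assumptions 1 and 2 hold. Suppose that $c$ does not depend on $u$, or that the $\phi_k$ are uniformly Lipschitz. Then:*

*(a)* $|\mathcal L_I(\theta,w)-\mathcal L_I(\theta,w')|\le C\sum_{k\in I}\|w_k-w_k'\|$.

*(b)* $|\ell_I(\theta^\star)-\ell_I^\star|\le C\varepsilon|I|$ *and* $|\ell_I^\star-\sum_{k\in I}c(x_k^\star,u_k^\star)|\le C(1+\varepsilon|I|)$.

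*(c) If $u_k=\phi_k^\top\theta$ on $I$, then* $|\ell_I(\theta)-\sum_{k\in I}c(x_k,u_k)|\le C(1+\|x_t\|)^{\nu+1}$.

*Proof.* The map $z\mapsto c(z,\phi_k^\top(z)\theta)$ is $C(1+R)^\nu$-Lipschitz on $\mathcal B_R$. Summing (2) over $I$ gives (a). The first part of (b) follows because $\|d_k^{\theta^\star}-d_k\|\le b\varepsilon$.

For the second part, $x^\star$ is bounded and is driven by the same signal as $z$. Hence $\|x_k^\star-z_k\|\le C\rho^{k-t}$, while $\|u_k^\star-\phi_k^\top(x_k^\star)\theta^\star\|\le\varepsilon$. In (c), equation (3) reads $x_{k+1}=f_k(x_k)+d_k^\theta$, so $\|x_k-z_k\|\le c_w\rho^{k-t}\|x_t\|$. ∎

Thus $\ell_I$ approximates our own cost at the applied parameter and the benchmark cost at $\theta^\star$. It cannot simply be passed to an algorithm for expert advice. Through the recorded matrices $B_k\phi_k^\top$, the whole function $\ell_I$ depends on which parameter was applied. The next two sections handle this dependence in different ways.

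Both controllers use a $1/T$-net $\Theta\subset\mathcal B_1$ with $|\Theta|\le(3T)^p$. In Sections III and IV we replace $\theta^\star$ by a nearest point of $\Theta$, and $\varepsilon$ by $\varepsilon+b/T$. This changes neither the benchmark nor the order of the bounds.

## III. Kernel-Weighted Adaptation

**Assumption 3** (Analyticity). The cost depends only on the state. There are $r>0$ and $M_a\ge1$ such that $c$ and all $f_k$ extend holomorphically, with norm at most $M_a$, to the complex $2r$-neighborhood of $\mathcal B_{R_0}$.

No regularity is required of $B_k$ or $\phi_k$. The true cost of applying $\theta$ may therefore be discontinuous in $\theta$. The hindsight cost is still analytic, because the recorded matrices in (3) do not vary with its argument.

### A. Approximation in Parameter Space

**Lemma 2.** *Under Assumptions 1–3 there is a known linear space $\mathcal V$ of functions on $\Theta$, containing the constants and of dimension $K=\mathcal O(\log^pT)$, such that every hindsight cost $\ell_I$ is within $|I|/T$ of $\mathcal V$ in the maximum norm.*

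*Proof.* Fix $\theta^\circ\in\mathcal B_1$, let $z_k$ be its simulated trajectory, and let $A_k$ be the Jacobian of $f_k$ at $z_k$. Letting the initial states in (2) approach each other, with equal inputs, gives $\|A_{k-1}\cdots A_i\|\le c_w\rho^{k-i}$. By Cauchy's estimates, with $C_2=2M_a/r^2$,
$$\|f_k(z_k+\Delta)-f_k(z_k)-A_k\Delta\|\le C_2\|\Delta\|^2$$
for all $\Delta\in\mathbb C^n$ with $\|\Delta\|\le r/2$. Set
$$G=\frac{c_w}{1-\rho},\qquad r_1=\min\Big\{\frac r2,\frac1{2GC_2}\Big\},\qquad r_0=\frac{r_1}{2Gb^2}.$$

Replace $\theta^\circ$ by $\theta^\circ+\vartheta$, where $\vartheta\in\mathbb C^p$ and $\|\vartheta\|<r_0$. The driving signal changes by $B_k\phi_k^\top\vartheta$. If the deviations $\Delta_i$ of the trajectory have norm at most $r_1$ for $i<k$, variation of constants gives
$$\|\Delta_k\|\le G(C_2r_1^2+b^2r_0)\le r_1.$$
By induction, $\ell_I(\theta^\circ+\vartheta)$ is holomorphic and bounded by $M_a|I|$ for $\|\vartheta\|<r_0$. Cauchy's estimates along complex lines show that its Taylor polynomial of degree $D$ has error at most $M_a|I|2^{-D}$ for $\|\vartheta\|\le r_0/2$.

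Partition $\Theta$ into at most $(1+4/r_0)^p$ cells, each within $r_0/2$ of a point of $\mathcal B_1$. Let $\mathcal V$ consist of the functions that agree on each cell with a polynomial of degree at most $D=\lceil\log_2(M_aT)\rceil$. ∎

Let $\psi:\Theta\to\mathbb R^K$ list a basis of $\mathcal V$, and put $\Sigma(\mu)=\langle\mu,\psi\psi^\top\rangle$. By the Kiefer–Wolfowitz theorem [14], some distribution $\mu^\circ$ satisfies $\psi^\top\Sigma(\mu^\circ)^{-1}\psi\le K$ on $\Theta$. Set
$$\tau=\lceil T^{1/3}\rceil,\qquad\eta=T^{-1/3}+\varepsilon,\qquad\gamma=2K\eta^2.$$
If $\gamma>1/2$, the controller applies $u_k=0$. Otherwise, it splits the horizon into $J=\lceil T/\tau\rceil$ consecutive batches $I_0,\dots,I_{J-1}$ of length at most $\tau$. The initial distribution $\mu_0$ is the average of $\mu^\circ$ and the uniform distribution on $\Theta$.

On batch $j$, the controller draws $\theta_j\sim\mu_j$ and applies $u_k=\phi_k^\top\theta_j$. It then computes $g_j=\ell_{I_j}/(M\tau)$, which takes values in $[0,1]$, and updates
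$$\begin{aligned}
\kappa_j(\theta,\theta')&=\psi(\theta)^\top\Sigma(\mu_j)^{-1}\psi(\theta'),\\
\hat g_j(\theta)&=\kappa_j(\theta,\theta_j)\,g_j(\theta),\\
\Lambda_j(\theta)&=\exp\big(-\eta\hat g_j(\theta)-\eta^2\hat g_j(\theta)^2+2\eta^2\kappa_j(\theta,\theta)\big),\\
\mu_{j+1}&=(1-\gamma)\frac{\mu_j\Lambda_j}{\langle\mu_j,\Lambda_j\rangle}+\gamma\mu^\circ.
\end{aligned}\tag{5}$$

Batching follows [13]. The kernel and the variance bonus come from linear bandits [15], and kernel-based loss estimates also appear in [16]. The difference is that a linear bandit method multiplies the kernel by the incurred loss $g_j(\theta_j)$, whereas (5) multiplies it by $g_j(\theta)$. The resulting estimate is accurate at $\theta^\star$ and on average over $\mu_j$, which is all the analysis needs.

Let $\mathbb E_j$ denote expectation given the history before $\theta_j$ is drawn, and let $g_j^\star=\ell^\star_{I_j}/(M\tau)$.

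**Lemma 3.** *Under Assumptions 1–3, for all $\theta\in\Theta$,*
$$\begin{aligned}
\mathbb E_j\langle\mu_j,\hat g_j\rangle&\ge\mathbb E_jg_j(\theta_j)-2\sqrt K/T,\\
\mathbb E_j\hat g_j(\theta^\star)&\le g_j^\star+C\varepsilon\sqrt{\kappa_j(\theta^\star,\theta^\star)},\\
\mathbb E_j\hat g_j(\theta)^2&\le\kappa_j(\theta,\theta).
\end{aligned}$$

*Proof.* The kernel is symmetric, and $\langle\mu_j,\kappa_j(\theta,\cdot)v\rangle=v(\theta)$ for every $v\in\mathcal V$. The choices $v=1$ and $v=\kappa_j(\theta,\cdot)$, and a trace computation, give
$$\mathbb E_j\kappa_j(\theta,\theta_j)=1,\qquad\mathbb E_j\kappa_j(\theta,\theta_j)^2=\kappa_j(\theta,\theta),\qquad\mathbb E_j\kappa_j(\theta_j,\theta_j)=K. \tag{6}$$

For each realization of $\theta_j$, Lemma 2 gives $v\in\mathcal V$ with $|g_j-v|\le1/T$. The reproducing property and the Cauchy–Schwarz inequality yield
$$\langle\mu_j,\hat g_j\rangle\ge g_j(\theta_j)-\frac{1+\sqrt{\kappa_j(\theta_j,\theta_j)}}{T}.$$
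Taking expectations proves the first claim. By Lemma 1(b), $g_j(\theta^\star)$ is within $C\varepsilon$ of the deterministic number $g_j^\star$, whichever $\theta_j$ is drawn. The second claim then follows from (6). The third follows from (6) and $|g_j|\le1$. ∎

### B. Closed-loop Analysis

**Theorem 1.** *Let Assumptions 1–3 hold. Then the kernel-weighted controller*

*(i) keeps the state in a ball whose radius is independent of $T$, and*

*(ii) achieves*
$$\mathbb E\,\mathcal R_T=\mathcal O\big((T^{2/3}+\varepsilon T)\log^pT\big).$$

*Proof.* The inputs have norm at most $b$, so (i) follows from (2). If $\gamma>1/2$, then $K\eta>1/2$, and (ii) follows from $\mathcal R_T=\mathcal O(T)=\mathcal O(K\eta T)$. Suppose $\gamma\le1/2$.

For $y\in\mathbb R$ and $h\in[0,1]$,
$$e^{-y-y^2+h}\le1-y+y^2+3h. \tag{7}$$
For $h=0$ and $y\ge-1$, this follows from $e^{-y}\le1-y+y^2$. For $h=0$ and $y<-1$, the left side is below one. The general case follows from $e^{-y-y^2}(e^h-1)\le e^{1/4}(e-1)h$.

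Since $\mu_j\ge\gamma\mu^\circ$, we have $2\eta^2\kappa_j(\theta,\theta)\le2\eta^2K/\gamma=1$. Hence (6), (7) and Lemma 3 give
$$\mathbb E_j\log\langle\mu_j,\Lambda_j\rangle\le-\eta\,\mathbb E_jg_j(\theta_j)+2\eta\sqrt K/T+7K\eta^2.$$
With $\kappa^\star=\kappa_j(\theta^\star,\theta^\star)$, Lemma 3 also gives
$$\mathbb E_j\log\Lambda_j(\theta^\star)\ge-\eta g_j^\star-C\eta\varepsilon\sqrt{\kappa^\star}+\eta^2\kappa^\star\ge-\eta g_j^\star-C^2\varepsilon^2/4.$$

From (5) and $\log(1-\gamma)\ge-2\gamma$,
$$0\ge\log\mu_J(\theta^\star)\ge-\log(2|\Theta|)+\sum_{j<J}\big(\log\Lambda_j(\theta^\star)-\log\langle\mu_j,\Lambda_j\rangle-2\gamma\big).$$
Taking expectations and using $\eta\ge\max\{\varepsilon,1/T\}$,
$$\sum_{j<J}\mathbb E\big(g_j(\theta_j)-g_j^\star\big)\le\frac{\log(2|\Theta|)}\eta+CJK\eta.$$
By (i) and Lemma 1(b),(c),
$$\mathbb E\,\mathcal R_T\le C(J+\varepsilon T)+M\tau\Big(\frac{\log(2|\Theta|)}\eta+CJK\eta\Big).$$
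Both $J$ and $\tau/\eta$ are at most $2T^{2/3}$, and $J\tau\le2T$. The bounds on $K$ and $|\Theta|$ give (ii). ∎

## IV. Least Squares with Randomized Experiments

We now remove analyticity and the exponential dependence of the regret on $p$, under a different assumption.

**Assumption 4** (Input and Basis Matrices). The matrices $B_k$ are state-independent and have full column rank, with $\|B_k^\dagger\|\le b$. The maps $\phi_k$ are $L$-Lipschitz.

A disturbance can imitate a signal that is fixed in advance, but not one that depends on the controller's random draws. We therefore identify the part of the uncertainty that responds to the input, and leave the rest to exponential weights.

Random inputs are an established tool for regression under arbitrary noise [8], [17], [18]. Those methods center the regressor around its known mean. Here that mean is unknown, since the trajectory under another input depends on $\theta^\star$. The experiment below makes one such alternative trajectory exactly computable.

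Define
$$\begin{aligned}y_k&:=u_k-B_k^\dagger\big(x_{k+1}-f_k(x_k)\big)=\alpha_k(x_k)-B_k^\dagger d_k,\\F_k(x,\xi)&:=f_k(x)+B_k\xi+(I_n-B_kB_k^\dagger)d_k.\end{aligned}$$
Then $x_{k+1}=F_k(x_k,u_k-y_k)$ and $\|y_k\|\le\bar y:=b+b^2$. The measurement $y_k$ does not depend on $u_k$. The map $F_k$ is deterministic, and it is known at time $k+1$ because its last term equals $(I_n-B_kB_k^\dagger)(x_{k+1}-f_k(x_k))$. Set
$$H=\Big\lceil\frac{\log T}{\log(1/\rho)}\Big\rceil,\qquad a=m(H+1)\bar y,\qquad Q=[-a,a]^m.$$

An *experiment* at time $t$ with parameter $\theta$ occupies the times $t,\dots,t+H$:

1. Draw independently a fair sign $s$ and vectors $\zeta_t,\dots,\zeta_{t+H}$ uniform on $[-a-\bar y,a+\bar y]^m$.
2. Apply $u_t=\phi_t^\top\theta$ if $s=1$ and $u_t=\zeta_t$ if $s=-1$. Afterwards apply $u_k=\zeta_k$.
3. Compute $\xi_k=\zeta_k-y_k$ for $t\le k\le t+H$. The experiment *succeeds* if all $\xi_k$ lie in $Q$.

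The controller can then compute the twin trajectories
$$x^+_{t+1}=F_t(x_t,\phi_t^\top\theta-y_t),\qquad x^-_{t+1}=F_t(x_t,\xi_t),\qquad x^\pm_{k+1}=F_k(x_k^\pm,\xi_k)\ \ (k>t). \tag{8}$$
The plant follows the twin with sign $s$. For $k=t+1,\dots,t+H$, stack the blocks $\frac12(\phi_k(x_k^+)-\phi_k(x_k^-))^\top$ into a matrix $\mathcal Z_t(\xi)$ and the measurements $y_k$ into a vector $Y$. The function $\mathcal Z_t(\cdot)$ is determined by $(t,x_t,\theta)$, and $\|\mathcal Z_t\|_F^2\le\lambda:=mHb^2$.

The controller runs in epochs, with
$$q=\min\{1,(p^2/T)^{1/3}\},\qquad\eta=\sqrt{pq/T}.$$
It starts from $V_0=\lambda I_p$, $\hat\theta_0=0$ and $\mathcal C_0=\Theta$. At the beginning of epoch $j$ it draws $\theta_j$ from
$$\mu_j(\theta)\propto\mathbf 1[\theta\in\mathcal C_j]\exp\Big(-\eta\sum_{i<j}\ell_i(\theta)\Big).$$
At each step it tosses a fresh coin with heads probability $q$. On tails it applies $u_k=\phi_k^\top\theta_j$. On heads it runs an experiment with parameter $\theta_j$, which ends the epoch. The tail times before $T$ form a possibly empty interval $I_j$, and $\ell_j:=\ell_{I_j}$.

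Let $s_j$, $Y_j$ and $Z_j$ be the sign, measurements and matrix of the experiment, with $Z_j=0$ if it fails. The update is
$$\begin{aligned}
V_{j+1}&=V_j+Z_j^\top Z_j,\\
\hat\theta_{j+1}&=\hat\theta_j+V_{j+1}^{-1}Z_j^\top(s_jY_j-Z_j\hat\theta_j),\\
\mathcal C_{j+1}&=\{\theta\in\mathcal C_j:\|\theta-\hat\theta_{j+1}\|_{V_{j+1}}\le\beta_{j+1}\},
\end{aligned}\tag{9}$$
where
$$\beta_j=\sqrt\lambda+\varepsilon\sqrt{Hj}+\bar y\sqrt{H(p+2)\log(1+T)}.$$
If the new set is empty, the old one is kept. Let $J\le T$ be the number of epochs that begin before $T$. For the analysis, we let the last one run to completion. Since $V_j\preceq\lambda(1+j)I_p$,
$$\log\det(V_j/\lambda)\le p\log(1+T),\qquad j\le T. \tag{10}$$

### A. Confidence in Parameter Space

**Lemma 4.** *Let Assumptions 1, 2 and 4 hold.*

*(a) Given the past, an experiment succeeds with a probability that is at least $1/e$ and does not depend on $s$. Given also success, $\xi$ is uniform on $Q^{H+1}$ and $s$ is an independent fair sign.*

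*(b) With probability at least $1-1/T$, we have $\|\hat\theta_j-\theta^\star\|_{V_j}\le\beta_j$ for all $j\le J$.*

*Proof.* Given $s$ and all earlier draws, $y_k$ is fixed. Thus $\xi_k$ is uniform on a cube of side $2(a+\bar y)$ that contains $Q$. For either sign, the joint density of $\xi$ is therefore the same constant on $Q^{H+1}$. The success probability is $(1+\bar y/a)^{-m(H+1)}\ge1/e$, which proves (a).

For (b), split $\alpha_k(x_k)$ into the half-difference and the average of $\alpha_k(x_k^\pm)$. On success,
$$s_jY_j=Z_j\theta^\star+e_j+s_jN_j,$$
where $\|e_j\|\le\varepsilon\sqrt H$ and $N_j$ has the blocks $\frac12(\alpha_k(x_k^+)+\alpha_k(x_k^-))-B_k^\dagger d_k$. In particular, $\|N_j\|\le\bar y\sqrt H$. On failure, set $e_j=N_j=0$. By (9),
$$V_j(\hat\theta_j-\theta^\star)=-\lambda\theta^\star+\sum_{i<j}Z_i^\top e_i+\sum_{i<j}s_iZ_i^\top N_i.$$
In the $V_j^{-1}$-norm, the first two terms are at most $\sqrt\lambda$ and $\varepsilon\sqrt{Hj}$.

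For the third, put $X_i=Z_i^\top N_i/(\bar y\sqrt H)$. This vector is determined by the past, the success indicator and, on success, $\xi$. By (a), $s_i$ is a fair sign given this information. The self-normalized bound [19, Theorem 1], for predictable vectors and conditionally $1$-sub-Gaussian multipliers, states that with probability at least $1-1/T$,
$$\Big\|\sum_{i<j}s_iX_i\Big\|^2_{\bar V_j^{-1}}\le2\log T+\log\det(\bar V_j/\lambda)\qquad\forall j,$$
where $\bar V_j=\lambda I_p+\sum_{i<j}X_iX_i^\top$. Since $X_iX_i^\top\preceq Z_i^\top Z_i$, we have $\bar V_j\preceq V_j$. Now (10) gives (b). ∎

### B. Closed-loop Analysis

**Theorem 2.** *Let Assumptions 1, 2 and 4 hold. Then the controller with randomized experiments*

*(i) satisfies $\|x_k\|+\|u_k\|=\mathcal O(\log T)$ for all $k$, and*

*(ii) achieves*
$$\mathbb E\,\mathcal R_T=\tilde{\mathcal O}\big((pT)^{2/3}+\sqrt p\,\varepsilon T\big).$$

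*Proof.* Claim (i) follows from $a=\mathcal O(\log T)$ and (2). It implies $\mathcal R_T=\tilde{\mathcal O}(T)$, which proves (ii) if $p^2\ge T$. Assume $p^2<T$. Every epoch but the first follows a head tossed before $T$, so $\mathbb EJ\le1+qT\le2qT$. Each experiment contributes $\tilde{\mathcal O}(1)$ to the regret. By Lemma 1,
$$\mathcal R_T\le\sum_{j<J}\big(\ell_j(\theta_j)-\ell_j(\theta^\star)\big)+\tilde{\mathcal O}(J+\varepsilon T). \tag{11}$$

We compare $\ell_j$ with a loss that does not depend on the applied inputs. For $t\le k$, let $\Phi_{t,k}(x)$ be the mean of $\phi_k(\bar x_k)$ when $\bar x_t=x$ and $\bar x_{i+1}=F_i(\bar x_i,\xi_i)$, with independent $\xi_i$ uniform on $Q$. Define
$$\bar\phi_k=\Phi_{0,k}(0),\qquad\bar d_k^\theta=d_k+B_k\bar\phi_k^\top(\theta-\theta^\star),\qquad\bar\ell_j(\theta)=\mathcal L_{I_j}(\theta,\bar d^\theta).$$
The signals $\bar d^\theta$ are deterministic and bounded by $b+2b^2$. The sum in (11) equals $\mathrm I+\mathrm{II}+\mathrm{III}$, where
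$$\begin{aligned}
\mathrm I&=\textstyle\sum_{j<J}\big(\langle\mu_j,\ell_j\rangle-\ell_j(\theta^\star)\big),\\
\mathrm{II}&=\textstyle\sum_{j<J}\big(\bar\ell_j(\theta_j)-\langle\mu_j,\bar\ell_j\rangle\big),\\
\mathrm{III}&=\textstyle\sum_{j<J}\big((\ell_j-\bar\ell_j)(\theta_j)-\langle\mu_j,\ell_j-\bar\ell_j\rangle\big).
\end{aligned}$$

Given the history before epoch $j$, the draw $\theta_j$ is independent of $I_j$, and hence of the function $\bar\ell_j$. Thus $\mathbb E\,\mathrm{II}=0$. The terms I and III are always $\mathcal O(T)$, so the failure of Lemma 4(b) contributes $\mathcal O(1)$ to their means. We bound them on the event of Lemma 4(b). There, $\theta^\star\in\mathcal C_j$ and $\|\theta-\theta^\star\|_{V_j}\le2\beta_j$ for all $\theta\in\mathcal C_j$.

*Term I.* Let $W_j=\sum_{\theta\in\mathcal C_j}\exp(-\eta\sum_{i<j}\ell_i(\theta))$. The sets $\mathcal C_j$ are nested and $0\le\ell_j\le M|I_j|$, so
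$$\log(W_{j+1}/W_j)\le-\eta\langle\mu_j,\ell_j\rangle+\tfrac12\eta^2M^2|I_j|^2.$$
Summing and using $\theta^\star\in\mathcal C_J$ gives
$$\mathrm I\le\frac{\log|\Theta|}\eta+\frac{\eta M^2}2\sum_{j<J}|I_j|^2.$$
Given the past, $|I_j|$ is dominated by a geometric variable with second moment at most $2/q^2$. Hence $\mathbb E\sum_j|I_j|^2\le4T/q$, and the mean of this bound is $\tilde{\mathcal O}(\sqrt{pT/q})$.

*Term III.* Let $\mathcal T$ be the set of times before $T$ at which a coin is tossed. For $t\in\mathcal T$ in epoch $j$, define
$$\Psi_t=\mathbb E_\xi\|\mathcal Z_t(\xi)V_j^{-1/2}\|_F^2,$$
with $\xi$ uniform on $Q^{H+1}$. This quantity is determined before the toss. The eigenvalues of $V_j^{-1/2}Z_j^\top Z_jV_j^{-1/2}$ lie in $[0,1]$, where $y\le2\log(1+y)$. By Lemma 4(a) and (10),
$$\frac qe\,\mathbb E\sum_{t\in\mathcal T}\Psi_t\le\mathbb E\sum_{j<J}\|Z_jV_j^{-1/2}\|_F^2\le2p\log(1+T). \tag{12}$$

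Suppose that $k-H$ and $k$ both lie in $I_j$. Since $\Phi_{k,k}(x_k)=\phi_k$,
$$\phi_k-\bar\phi_k=\big(\Phi_{k-H,k}(x_{k-H})-\bar\phi_k\big)+\sum_{t=k-H}^{k-1}\big(\Phi_{t+1,k}(x_{t+1})-\Phi_{t,k}(x_t)\big).$$
For the first bracket, drive both trajectories with the same $\xi$ from time $k-H$. Their states at that time are $\mathcal O(\log T)$, and $\rho^H\le1/T$. By (2) and Assumption 4, the bracket is $\tilde{\mathcal O}(1/T)$.

Each $t$ in the sum is a tail time, so $x_{t+1}$ equals $x^+_{t+1}$ in (8). The summand is therefore $\mathbb E_\xi[\phi_k(x_k^+)-\phi_k(x_k^-)]$, whose transpose is twice a block of $\mathbb E_\xi\mathcal Z_t(\xi)$. By Jensen's inequality, every $\theta\in\mathcal C_j$ satisfies
$$\|(\phi_k-\bar\phi_k)^\top(\theta-\theta^\star)\|\le\tilde{\mathcal O}(1/T)+4\beta_j\sum_{t=k-H}^{k-1}\sqrt{\Psi_t}.$$
On the first $H$ times of $I_j$, the left side is at most $4b$. By (3), $\|d_k^\theta-\bar d_k^\theta\|$ is at most $b\varepsilon$ plus $b$ times the left side. Lemma 1(a) now gives
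$$\mathrm{III}\le\tilde{\mathcal O}\Big(J+\varepsilon T+\beta_J\sum_{t\in\mathcal T}\sqrt{\Psi_t}\Big).$$
Since $\mathbb E\beta_J^2=\tilde{\mathcal O}(p+\varepsilon^2qT)$, the Cauchy–Schwarz inequality and (12) yield
$$\mathbb E\Big[\beta_J\sum_{t\in\mathcal T}\sqrt{\Psi_t}\Big]\le\Big(\mathbb E\beta_J^2\cdot T\,\mathbb E\sum_{t\in\mathcal T}\Psi_t\Big)^{1/2}=\tilde{\mathcal O}\big(p\sqrt{T/q}+\sqrt p\,\varepsilon T\big).$$

Altogether, $\mathbb E\,\mathcal R_T=\tilde{\mathcal O}(qT+p\sqrt{T/q}+\sqrt p\,\varepsilon T)$. Substituting $q$ gives (ii). ∎

## V. Lower Bounds

We construct plants with two operating points. Moving between them is costly, and learning which one is better requires moving. The disturbance is the multi-scale random walk that Dekel et al. [12] introduced for bandits with switching costs, and the information argument follows theirs. The additional work is to realize this problem with matched uncertainty and to exclude any significant gain from unrestricted real inputs.

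Let $n=5$, $p=1$, $\varepsilon=0$ and $x_0=0$. With superscripts for coordinates, define
$$h(v)=\frac2{\sqrt{1+v^2}},\qquad\chi(x)=\sin(x^{(4)})\sin(\pi x^{(1)}/2),$$
$$f(x)=\big(0,\ h(x^{(1)})-2,\ -x^{(1)},\ 0,\ 0\big)^\top.$$
Writing $\mathbf e_i$ for the unit vectors, consider:

- **Plant A:** $m=1$, $B(x)=\mathbf e_1+\mathbf e_3+\chi(x)\mathbf e_5$, $\phi=1$, and $c(x)=\|x\|^2$.
- **Plant B:** $m=2$, $B=[\mathbf e_1+\mathbf e_3\ \ \ \mathbf e_5]$, $\phi(x)=[1\ \ \chi(x)]$, and $c(x,u)=\|x\|^2+6|u^{(2)}-\chi(x)u^{(1)}|$.

The map $f$ is $2$-Lipschitz, and the perturbed nominal system forgets its state after two steps. Assumption 1 therefore holds with $c_w=4$ and $\rho=1/2$. Plant A satisfies Assumption 3 and Plant B satisfies Assumption 4. In both, $B\phi^\top$ is persistently exciting along every trajectory.

**Theorem 3.** *Consider Plant A or Plant B, let $T\ge3$, and set $N=T-2$ and $D=\lfloor\log_2N\rfloor+1$.*

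*(i) For every causal, possibly randomized controller, there are $\theta^\star\in\{-1,1\}$ and a fixed disturbance sequence satisfying Assumption 2 with $b=5$ such that*
$$\mathbb E\,\mathcal R_T\ge\frac{N^{2/3}}{5760\,D}-900N^{1/3}-3.$$

*(ii) If the controller is deterministic, they can be chosen so that $\mathcal R_T\ge N/900-2$.*

*Proof.* For $\delta\in(0,1]$ and numbers $|\omega_k|\le1$ with $\omega_0=0$, take
$$d_k=(\theta^\star,\ 2,\ \theta^\star,\ \arcsin\delta,\ 2+\omega_k)^\top.$$
Write $v_k=x_k^{(1)}$ and $\varsigma_k=\sin(\pi v_k/2)$. Then $v_0=0$, $v_{k+1}=u_k^{(1)}$, and
$$x^{(2)}_{k+1}=h(v_k),\qquad x^{(3)}_{k+1}=v_{k+1}-v_k,\qquad x^{(5)}_{k+1}=d_k^{(5)}+\delta\varsigma_k(v_{k+1}-\theta^\star)+\tilde u_k.$$
Here $\tilde u_k=0$ for Plant A, and $\tilde u_k=u_k^{(2)}-\chi(x_k)u_k^{(1)}$ for Plant B. The benchmark has $v_k^\star=\theta^\star$ for $k\ge1$ and $\tilde u^\star_k=0$. The only information on $(\theta^\star,\omega)$ in $x_{k+1}$ is
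$$o_k=\omega_k-\delta\theta^\star\varsigma_k.$$
For a fixed random seed, $v_k$ is a function of $o_0,\dots,o_{k-1}$.

We first bound the regret along every path. Since $d_k^{(5)}\in[1,3]$, the cost $6|\tilde u_k|$ outweighs the cross term $2d_k^{(5)}\tilde u_k$. Comparing the coordinates one by one, and losing at most $2$ at the ends of the horizon,
$$\mathcal R_T\ge\sum_{k=1}^N\Big[v_k^2+h(v_k)^2-3+(v_{k+1}-v_k)^2+2d_k^{(5)}\delta\varsigma_k(v_{k+1}-\theta^\star)\Big]-2.$$
Let $\iota_k\in\{-1,1\}$ be the sign of $v_k$, with $\iota_k=1$ at zero. Put $r_k=|v_k-\iota_k|$ and $l_k=|v_{k+1}-v_k|$. Then
$$v_k^2+h(v_k)^2-3=\frac{(v_k^2-1)^2}{1+v_k^2}\ge r_k^2.$$
Moreover, $|\varsigma_k-\iota_k|\le\pi r_k/2$, so
$$\begin{aligned}\varsigma_k(v_{k+1}-\theta^\star)&=\iota_k(\iota_k-\theta^\star)+(\varsigma_k-\iota_k)(\iota_k-\theta^\star)+\varsigma_k(v_{k+1}-\iota_k)\\&\ge2\cdot\mathbf 1[\iota_k\ne\theta^\star]-5(r_k+l_k).\end{aligned}$$
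Let $S=\sum_{k=1}^N(r_k^2+l_k^2)$, and let $N_\theta$ count the times $1\le k\le N$ with $\iota_k\ne\theta$. Using $30\delta y\le y^2/2+450\delta^2$,
$$\mathcal R_T\ge4\delta N_{\theta^\star}+S/2-900\delta^2N-2. \tag{13}$$

To prove (ii), take $\delta=1/900$ and feed the controller $o_k=0$. This determines the sequence $v_k$. Choose $\theta^\star$ with $N_{\theta^\star}\ge N/2$, and set $\omega_k=\delta\theta^\star\varsigma_k$. This fixed sequence reproduces $o_k=0$, and (13) gives the claim.

To prove (i), set $\delta=N^{-1/3}/D$ and $\sigma=1/(3D)$, and draw $\theta^\star$ uniformly. Let $\varrho(k)$ be $k$ with its lowest nonzero binary digit cleared. For $k\ge1$, define
$$\omega_k=\omega_{\varrho(k)}+\sigma n_k,$$
with independent standard Gaussians $n_k$. For $k\le N$, the variance of $\omega_k$ is at most $D\sigma^2$. Hence
$$\mathbb P\big(\max_{k\le N}|\omega_k|>1\big)\le2Ne^{-9D/2}\le1/8. \tag{14}$$
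We analyze the Gaussian sequence first and clip it to $[-1,1]$ at the end.

Fix the controller's seed, and put
$$G_k=\sum_{i=1}^k(\varsigma_i-\varsigma_{\varrho(i)})^2,\qquad G^\circ=\frac{\sigma^2}{16\delta^2}=\frac{N^{2/3}}{144}.$$
Given $\theta^\star$ and the earlier observations, $o_k-o_{\varrho(k)}$ is Gaussian with mean $-\delta\theta^\star(\varsigma_k-\varsigma_{\varrho(k)})$ and variance $\sigma^2$. Also, $G_k$ is determined before $o_k$.

Record $o_k$ only while $k\le N$ and $G_k\le G^\circ$. By the chain rule, the relative entropy between the laws of this record under the two signs is at most $2\delta^2G^\circ/\sigma^2=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. The two events
$$\mathcal E_\theta=\{G_N\le G^\circ,\ N_\theta<N/2\},\qquad\theta=\pm1,$$
are disjoint and determined by the record. Therefore $\mathbb P(\mathcal E_{\theta^\star})\le5/8$.

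It remains to show that a large $G_N$ is costly. The derivative of $\sin(\pi v/2)$ has magnitude at most $\frac{\pi^2}4|v-\iota_k|$. Thus, for $1\le k\le N$,
$$|\varsigma_{k+1}-\varsigma_k|\le\tfrac{\pi^2}4\big(r_kl_k+l_k^2/2\big)\le\tfrac52(r_k^2+l_k^2),$$
while $|\varsigma_1-\varsigma_0|\le1$. The intervals $[\varrho(k),k)$ with $k\le N$ are distinct dyadic intervals of at most $D$ different lengths, so each integer lies in at most $D$ of them. Since $|\varsigma_k-\varsigma_{\varrho(k)}|\le2$,
$$G_N\le2D\sum_{k=0}^{N-1}|\varsigma_{k+1}-\varsigma_k|\le2D+5DS.$$
Outside $\mathcal E_{\theta^\star}$, either $G_N>G^\circ$ or $N_{\theta^\star}\ge N/2$. In both cases,
$$4\delta N_{\theta^\star}+\frac S2\ge\frac{N^{2/3}}{1440D}-\frac15.$$

By (14), this inequality holds with probability at least $3/8-1/8=1/4$ in the run with clipped noise. Its left side is always nonnegative. Taking expectations in (13) proves the bound on average over $(\theta^\star,\omega)$, and hence for some fixed realization. ∎

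### A. Analysis of the Bounds

For fixed $p$ and an exact basis, Theorems 1–3 show that the minimax regret exponent is $2/3$ under Assumptions 1–3, and also under Assumptions 1, 2 and 4. On Plant A, the online Newton controller of [2] has $\tilde{\mathcal O}(\sqrt T)$ regret for independent, bounded, zero-mean noise. That controller and the two in [1] are deterministic, so all three have linear worst-case regret on this plant for non-stochastic noise.

A term of order $\varepsilon T$ is necessary in Theorem 2. Take $x_{k+1}=u_k-\alpha_k$, $\phi_k=0$, $c(x)=|x|$, and independent fair signs $\alpha_k=\pm\varepsilon$. Every controller then has expected regret at least $\varepsilon(T-1)$.

The exponent $2/3$ relies on the nonconvexity of the hindsight costs. Suppose that $f_k$ is linear and $c$ is a convex state cost, as in model reference adaptive control with a bounded basis. The state $z_k(\theta)$ simulated from time zero is then affine in $\theta$. Projected subgradient descent on $c(z_k(\theta))$ over $\mathcal B_1$ with step $T^{-1/2}$ has $\mathcal O(\sqrt T)$ regret [20], and its iterates $\theta_k$ move by $\mathcal O(T^{-1/2})$ per step. For $u_k=\phi_k^\top\theta_k$, (2) gives $\|x_k-z_k(\theta_k)\|=\mathcal O(\rho^k+T^{-1/2})$. With Lemma 1(b), this standard argument [7] yields $\mathcal R_T=\mathcal O(\sqrt T+\varepsilon T)$.

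## VI. Conclusion

Under bounded disturbances fixed in advance, a matched uncertainty may be impossible to identify. For incrementally stable nominal dynamics, a randomized goal-oriented controller can still match the cancelling oracle up to regret of order $T^{2/3}$, apart from logarithmic factors and the effect of basis error. We proved this for analytic nominal dynamics and state costs, and for Lipschitz bases with state-independent input matrices. The exponent is optimal in both classes.

Several questions remain open. We have not determined the optimal dependence on $p$, and both controllers keep weights on a net of size exponential in $p$. The upper bounds do not cover nonsmooth costs together with a state-dependent input matrix. The lower bounds do not cover a state-only cost together with a state-independent input matrix, where a smaller exponent may be possible.
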